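# Selection and universality for the exponential penalty trajectory in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimizer $x(r)$ of $c'x+r\operatorname{tr}\exp[(Ax-B)/r]$ for a semidefinite program $\min\{c'x: Ax\preceq B\}$ whose optimal set is nonempty and bounded. Under strict complementarity, we prove that the limit of $x(r)$ as $r\downarrow0$ solves an explicit auxiliary semidefinite program, and that the dual trajectory converges either exponentially fast or exactly at the speed of $r$. If the auxiliary program has a unique solution and its slack matrix has maximal rank, both trajectories are analytic at $0$ up to exponentially small terms. In general the primal trajectory is universal. Every function built from $\ln(1/r)$ by rational linear combinations, exponentials and logarithms, with subpolynomial intermediate values and final values in $[1/4,3/4]$, is a coordinate of some $x(r)$ up to $O(r^{1/200})$. This holds with rational data, $2\times2$ blocks and strict complementarity. Consequently the convergence can be as slow as the reciprocal of any iterated logarithm, and approximating the limit is at least as hard as deciding whether an exp-log constant is zero.

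*AMS Subject Classification*: 90C22, 90C25, 90C31, 03C64

*Keywords*: Semidefinite programming; Exponential penalty; Optimal trajectory; Asymptotic expansion; Real exponential field

## 1. Introduction

When an optimization problem has many solutions, a penalty method chooses one of them, and one would like to know which one and how fast it is reached. For the exponential penalty in linear programming, Cominetti and San Martín [4] answered both questions. The primal trajectory is a straight line up to an exponentially small error. It ends at the *centroid* of the optimal face, the point whose sorted vector of slacks is lexicographically largest. The dual trajectory converges exponentially fast.

Explicit constants for the dual estimate were found by Weed [18]. The selection principle was extended to other penalties and to classes of convex programs with scalar constraints [1, 2, 3]. In infinite dimension even convergence may fail [9].

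Much less is known in semidefinite programming, where the same penalty underlies the exponential multiplier method [5]. Consider

$$\text{(SDP)}\qquad \alpha:=\min_x\{c'x: Ax\preceq B\}$$

and the penalized problem

$$(\mathrm P_r)\qquad \min_x\ f_r(x):=c'x+r\operatorname{tr}\exp[(Ax-B)/r],$$

with solution $x(r)$ and multiplier $\Lambda(r)=\exp[(Ax(r)-B)/r]$. Ferreira, Oliveira and Silva [6] proved, under interior point assumptions, that $\Lambda(r)$ tends to the dual solution of maximal entropy and that $x(r)$ tends to some optimal point $x^*$. To our knowledge this point has not been identified. The obvious candidate is the lexicographic maximizer of the sorted eigenvalues of $B-Ax$, which is the analogue of Ziętak's strict spectral approximant [20]. For comparison, the logarithmic barrier selects the analytic center under strict complementarity [7], though not in general [10].

Our first goal is to find the rule that selects $x^*$ under strict complementarity. It has no counterpart in linear programming. The penalty displaces the active eigenvalues by $O(r)$, and this rotates the active eigenspace. The cost of the rotation has order $r^2$ and dominates all the exponentially small terms that produce the centroid. We obtain

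$$\min f_r=\alpha+r\beta+r^2\gamma+o(r^2),$$

where $\gamma$ is the value of an explicit semidefinite program $(\mathrm Q_1)$ over the optimal face, and $x^*$ solves $(\mathrm Q_1)$. The dual trajectory converges exponentially fast if $\gamma=0$, and exactly at the speed of $r$ otherwise. When $(\mathrm Q_1)$ has a unique solution and its slack matrix has maximal rank, the straight line of [4] is replaced by an analytic arc.

Problem $(\mathrm Q_1)$ may have several solutions, and one might expect it to be the first step of a finite hierarchy like the one defining the centroid. Our second goal, and the main result, is to show how complicated any complete description must be. We prove that the trajectory can perform any calculation with exponentials and logarithms whose intermediate values vary more slowly than powers of $r$. The programs we construct have rational data, blocks of order at most two and a compact feasible set with nonempty interior, and they are strictly complementary. Two consequences follow.

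First, for every $k$ there is such a program with $\|x(r)-x^*\|\geqslant 1/(2\ln_k(1/r))$ for small $r$, where $\ln_k$ is the $k$th iterate of the logarithm. No trajectory is slower than all these rates.

Second, any algorithm that approximates $x^*$ within $1/7$ decides whether a given expression built from rational numbers, arithmetic operations, $\exp$ and $\ln$ is zero. As far as we know, this problem has only been proved decidable under conjectures such as Schanuel's [12, 14]. By contrast, for rational data the centroid of a linear program is computable in polynomial time, and the limit of the logarithmic barrier path of a semidefinite program is algebraic and computable by quantifier elimination.

Some ingredients are classical. Definability was used to prove convergence of central paths in [8]. The objective of $(\mathrm Q_1)$ is the curvature term of second order optimality conditions [15], and Lemma 3.1 is standard perturbation theory [11]. Arithmetic circuits were encoded in semidefinite constraints by Tarasov and Vyalyi [16]. In our construction the calculation is done by the equilibrium of the penalty terms, which also supplies exponentials and logarithms.

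Section 2 introduces the trajectories. Sections 3, 4 and 5 assume strict complementarity and treat the primal limit, the dual speed and the expansions. The universality theorem is proved in Section 6, and its consequences are drawn in Section 7.

## 2. The primal and dual trajectories

Let $\mathbb S^m$ be the space of symmetric $m\times m$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and the Frobenius norm. Transposition is denoted by a prime. The data are $c\in\mathbb R^n$, $B\in\mathbb S^m$ and a linear map $A:\mathbb R^n\to\mathbb S^m$ with adjoint $A^*$. The optimal set $S_0$ of (SDP) is always assumed *nonempty and bounded*. Hence

$$Ah\preceq0,\quad c'h\leqslant0\quad\Longrightarrow\quad h=0, \tag{1}$$

and in particular $A$ is injective. The letter $\mu$ stands for a positive constant which may change from line to line.

A function is *definable* if its graph is described by a first order formula in the ordered field of real numbers with $\exp$. We use the following facts.

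(F1) A bounded definable function of $r>0$ has a limit as $r\downarrow0$, by Wilkie's o-minimality theorem [19].

(F2) A definable function of $s$ is bounded for large $s$ by some iterate $\exp_k(s)$ of the exponential [17].

(F3) If Schanuel's conjecture holds, the first order theory of the real exponential field is decidable [12].

The convergence statement below is essentially that of [6]. We prove it under our assumptions.

**Proposition 2.1.** *For every $r>0$, problem $(\mathrm P_r)$ has a unique solution $x(r)$. This function is definable and converges to a point $x^*\in S_0$ as $r\downarrow0$.*

**Proof.** Let $p(M)$ be the positive part of the largest eigenvalue of $M$. By (1) and compactness of the unit sphere, there are $K\geqslant1$ and $\epsilon>0$ with $c'h+Kp(Ah)\geqslant\epsilon\|h\|$ for all $h$. Since $re^{u/r}\geqslant K\max(u,0)-rK\ln K$, we get

$$f_r(x)\geqslant\epsilon\|x\|-Kp(B)-rK\ln K.$$

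Thus $f_r$ is coercive. It is strictly convex because $\operatorname{tr}\exp$ has a positive definite Hessian and $A$ is injective.

The inequality $f_r(x(r))\leqslant\alpha+rm$ shows that $x(r)$ stays bounded as $r\downarrow0$, and that its accumulation points are feasible with cost at most $\alpha$. Eigenvalues are semialgebraic functions of a matrix, so $x(r)$ is definable and (F1) applies. □

The stationarity condition for $(\mathrm P_r)$ says that $\Lambda(r)$ is feasible for the dual problem

$$\text{(D)}\qquad \min_\Lambda\{\langle B,\Lambda\rangle: A^*\Lambda+c=0,\ \Lambda\succeq0\}.$$

**Remark.** Starting from $\Lambda^0=I$, the exponential multiplier method with unit parameter minimizes $c'x+\operatorname{tr}\exp(\ln\Lambda^{j-1}+Ax-B)$ to obtain $x^j$, and sets $\ln\Lambda^j=\ln\Lambda^{j-1}+Ax^j-B$. Summing these relations gives $\Lambda^j=\Lambda(1/j)$ and $(x^1+\dots+x^j)/j=x(1/j)$. Our results therefore apply to its multipliers and averaged iterates.

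## 3. The limit of the primal trajectory

In Sections 3–5 we assume strict complementarity:

(SC) there are $\bar x\in S_0$ and $\bar\Lambda$ feasible for (D) with $\bar\Lambda(B-A\bar x)=0$ and $\bar\Lambda+B-A\bar x\succ0$.

Let $k$ be the rank of $\bar\Lambda$. Choose an orthonormal basis in which $\bar\Lambda=\operatorname{diag}(\bar L,0)$ with $\bar L\succ0$ of order $k$, and write

$$Ad=\begin{pmatrix}H(d)&W(d)'\\ W(d)&C(d)\end{pmatrix},\qquad E:=\operatorname{Ker}H\cap\operatorname{Ker}W.$$

Empty blocks are allowed. For $\xi\in\bar x+E$ the slack matrix has the form $B-A\xi=\operatorname{diag}(0,Z(\xi))$, with $Z(\bar x)\succ0$. By complementary slackness,

$$S_0=\{\xi\in\bar x+E: Z(\xi)\succeq0\}.$$

Since $c'd=-\langle\bar L,H(d)\rangle$ and $\bar L\succ0$, the objective of

$$(\mathrm Q_0)\qquad \beta:=\min_d\ c'd+\operatorname{tr}e^{H(d)}$$

is a strictly convex coercive function of $H(d)$. Let $H^*$ be the optimal value of this matrix, and set $L:=e^{H^*}$ and $\Lambda^*:=\operatorname{diag}(L,0)$. Stationarity gives

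$$c'd=-\langle L,H(d)\rangle\quad\text{for all } d, \tag{2}$$

so $\Lambda^*$ solves (D). It is the solution of maximal entropy. The function

$$\psi(K):=\operatorname{tr}e^K-\langle L,K\rangle-\beta\qquad(K\in\mathbb S^k)$$

is strictly convex, coercive and nonnegative, and it vanishes only at $H^*$.

For $\xi\in S_0$ define

$$q(\xi,d):=\sup_X\ \{2\operatorname{tr}(LX'W(d))-\operatorname{tr}(LX'Z(\xi)X)\}, \tag{3}$$

where $X$ ranges over the $(m-k)\times k$ matrices. This is a convex nonnegative function of $(\xi,d)$. It vanishes exactly when $W(d)=0$, and it equals $\operatorname{tr}(LW'Z^{-1}W)$ when $Z(\xi)\succ0$.

**Definition 1.** The *selection problem* of (SDP) is

$$(\mathrm Q_1)\qquad \gamma:=\inf\{q(\xi,d): \xi\in S_0,\ d\in E^\perp,\ H(d)=H^*\}.$$

By Schur complements this is a semidefinite program. It amounts to minimizing $\langle L,Y\rangle$ over $Y\in\mathbb S^k$, $\xi\in\bar x+E$ and $d\in E^\perp$ subject to

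$$H(d)=H^*,\qquad \begin{pmatrix}Y&W(d)'\\ W(d)&Z(\xi)\end{pmatrix}\succeq0 .$$

To compare it with $(\mathrm P_r)$, decompose a point as $x=\xi+rd$ with $\xi\in\bar x+E$ and $d\in E^\perp$. Omitting the arguments, we have

$$M:=\frac{Ax-B}{r}=\begin{pmatrix}H&W'\\ W&C-Z/r\end{pmatrix},\qquad f_r(x)=\alpha+r\,[c'd+\operatorname{tr}e^M]. \tag{4}$$

**Lemma 3.1.** *Suppose $Z(\xi_0)\succ0$. Near $(r,\xi,d)=(0,\xi_0,d_0)$ there is a real analytic matrix function $N(r,\xi,d)$ such that, for $r>0$,*

$$0\preceq e^M-N\preceq e^{-\mu/r}I,\qquad \operatorname{tr}N=\operatorname{tr}e^H+r\operatorname{tr}(e^HW'Z^{-1}W)+O(r^2).$$

**Proof.** Let $J:=\binom{I}{rX}$. The range of $J$ is invariant under $M$ when

$$W+(rC-Z)X=rX(H+rW'X).$$

At $r=0$ this equation has the nonsingular solution $X=Z^{-1}W$. The implicit function theorem gives an analytic solution, for which $MJ=J(H+rW'X)$.

Put $N:=J\exp(H+rW'X)(J'J)^{-1}J'$, the part of $e^M$ on this subspace. Its trace is $\operatorname{tr}\exp(H+rW'X)$, which has the stated expansion. The remaining eigenvalues of $M$ are those of $C-Z/r-rXW'$. They lie within $O(1)$ of the spectrum of $-Z/r$, hence below $-\mu/r$. □

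The limit $x^*$ may make $Z$ singular, so we also need a lower bound that does not invert $Z$. Write $x(r)=\xi(r)+rd(r)$ as above, and set

$$\Delta(r):=[f_r(x(r))-\alpha-r\beta]/r^2.$$

By Proposition 2.1, $\xi(r)\to x^*$ and $rd(r)\to0$.

**Lemma 3.2.** *Along the trajectory we have $\Delta(r)\geqslant\psi(H)/r$. Moreover, uniformly for $X$ in a bounded set,*

$$\Delta(r)\geqslant2\operatorname{tr}(LX'W)-\operatorname{tr}(LX'ZX)+o(1). \tag{5}$$

**Proof.** The matrix $V:=\binom{I}{rX}(I+r^2X'X)^{-1/2}$ has orthonormal columns. By interlacing, $\operatorname{tr}e^M\geqslant\operatorname{tr}e^K$ for $K:=V'MV$. From (2) and (4) we obtain

$$r\Delta(r)\geqslant\psi(K)+\langle L,K-H\rangle.$$

For $X=0$ we have $K=H$, which gives the first assertion. In general

$$K=H+r(X'W+W'X-X'ZX)+O(r^2(1+\|d(r)\|)).$$

The last term is $o(r)$ and $\psi\geqslant0$, so (5) follows. □

**Theorem 3.3.** *Assume* (SC). *Then $d(r)$ converges to a vector $d^*$, the pair $(x^*,d^*)$ solves $(\mathrm Q_1)$, and*

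$$\min f_r=\alpha+r\beta+r^2\gamma+o(r^2).$$

**Proof.** Take $(\xi,d)$ feasible for $(\mathrm Q_1)$, and let $\xi_s:=(1-s)\xi+s\bar x$ with $0<s<1$. Then $Z(\xi_s)\succ0$. Evaluating $f_r$ at $\xi_s+rd$ by Lemma 3.1, we get

$$\limsup_{r\downarrow0}\Delta(r)\leqslant q(\xi_s,d)\leqslant(1-s)q(\xi,d)+sq(\bar x,d).$$

Since $q(\bar x,d)$ is finite, it follows that $\limsup\Delta(r)\leqslant\gamma<\infty$.

Lemma 3.2 now gives $\psi(H(d(r)))=O(r)$, so $H(d(r))\to H^*$. Taking $X=W/\|W\|$ in (5) whenever $W\neq0$, we see that $W(d(r))$ is bounded. The pair $(H,W)$ is injective on $E^\perp$. Hence $d(r)$ is bounded, and by (F1) it has a limit $d^*$, with $H(d^*)=H^*$.

Finally, we pass to the limit in (5) for fixed $X$ and take the supremum over $X$. This yields

$$\gamma\leqslant q(x^*,d^*)\leqslant\liminf\Delta(r)\leqslant\limsup\Delta(r)\leqslant\gamma.\qquad\square$$

**Example.** For $a,b\geqslant0$, not both zero, consider

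$$\min\ 2x_1\quad\text{subject to}\quad\begin{pmatrix}x_1&ax_1&bx_1\\ ax_1&1+x_2&0\\ bx_1&0&1-x_2\end{pmatrix}\succeq0.$$

Here $S_0=\{0\}\times[-1,1]$, $L=2$ and $d_1^*=-\ln2$. Problem $(\mathrm Q_1)$ minimizes $a^2/(1+x_2)+b^2/(1-x_2)$, so

$$x_2^*=(a-b)/(a+b).$$

The slack matrices on $S_0$ do not depend on $a$ and $b$, yet every point of $S_0$ occurs as a limit, including the endpoints. Thus no center defined from these matrices alone describes $x^*$.

For diagonal data $W\equiv0$, and $(\mathrm Q_1)$ puts no restriction on $\xi$. This is why the exponentially small terms decide the limit in [4].

## 4. Speed of the dual trajectory

The error in the dual objective is

$$g(r):=\langle B,\Lambda(r)\rangle+\alpha=\langle\Lambda_{22}(r),Z(\bar x)\rangle\geqslant0. \tag{6}$$

**Proposition 4.1.** *We have $g(r)=\gamma r^2+o(r^2)$. If $\gamma=0$, then $g(r)=O(e^{-\mu/r})$.*

**Proof.** With $t=1/r$, the function

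$$\chi(t):=\min_y\{c'y+\operatorname{tr}\exp(Ay-tB)\}-\alpha t-\beta=r\Delta(r)$$

is convex, and its derivative is $-g(1/t)$. For $0<s<t$ we therefore have

$$[\chi(t)-\chi(t+s)]/s\leqslant g(1/t)\leqslant[\chi(t-s)-\chi(t)]/s.$$

By Theorem 3.3, $\chi(t)=\gamma/t+o(1/t)$. Take $s=\epsilon t$, let $t\to\infty$ and then $\epsilon\to0$. This proves the first assertion.

If $\gamma=0$, then $W(d^*)=0$, and the matrix $M$ at $\bar x+rd^*$ is block diagonal. Evaluating $f_r$ there gives $\chi(t)\leqslant e^{-\mu t}$ for large $t$. Also $\chi\geqslant0$ by Lemma 3.2. It remains to take $s=1$. □

**Proposition 4.2.** *We have $\|\Lambda(r)-\Lambda^*\|=O(\sqrt{g(r)})$. If $\gamma>0$, then $\|\Lambda(r)-\Lambda^*\|\geqslant\mu r$ for small $r$.*

**Proof.** Let $\rho:=\sqrt{g(r)}$. By (6), $\Lambda_{22}=O(\rho^2)$. By interlacing, the $m-k$ smallest eigenvalues of $\Lambda=e^M$ are $O(\rho^2)$, and the $k$ largest eigenvalues of $M$ are bounded below by the smallest eigenvalue of $H$. They are also bounded above, because $c'd+\operatorname{tr}\Lambda=\beta+r\Delta(r)$.

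Let $V=\binom{V_1}{V_2}$ be an orthonormal basis of the corresponding $k$-dimensional invariant subspace, chosen so that $V_1\succeq0$. Write $MV=VK$, so that $K$ is symmetric and bounded. Then

$$0\preceq\Lambda-Ve^KV'=O(\rho^2).$$

The lower right block of this relation gives $V_2=O(\rho)$, and hence $V_1=I+O(\rho^2)$. The two block rows of $MV=VK$ are

$$HV_1+W'V_2=V_1K,\qquad WV_1+(C-Z/r)V_2=V_2K. \tag{7}$$

The first gives $K=H+O(\rho)$, so $\Lambda=\operatorname{diag}(e^H,0)+O(\rho)$.

Choose $h$ with $H(h)=H(d(r))-H^*$ and $\|h\|=O(\|H(h)\|)$. Both $\Lambda$ and $\Lambda^*$ are feasible for (D), so $\langle\Lambda-\Lambda^*,Ah\rangle=0$. Therefore

$$\langle e^H-e^{H^*},H-H^*\rangle=O(\rho\|H-H^*\|).$$

Strong convexity of $\operatorname{tr}\exp$ near $H^*$ yields $H-H^*=O(\rho)$, proving the upper bound.

If $\gamma>0$, then $W(d^*)\neq0$ and $\rho=O(r)$. The second equation in (7) gives $W=ZV_2/r+O(r)$, whence $\|V_2\|\geqslant\mu r$. Since $\Lambda_{21}=V_2e^K+O(r^2)$ and $\Lambda^*_{21}=0$, the lower bound follows. □

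These two propositions give the following alternative.

**Theorem 4.3.** *Assume* (SC). *If the linear system*

$$H(d)=H^*,\qquad W(d)=0$$

*has a solution, then $\Lambda(r)$ converges to $\Lambda^*$ exponentially fast. Otherwise $\|\Lambda(r)-\Lambda^*\|$ is bounded above and below by positive multiples of $r$ for small $r$, and $g(r)/r^2\to\gamma>0$.*

## 5. Asymptotic expansions near zero

We now consider the case in which $(\mathrm Q_1)$ settles the selection:

(H) $(\mathrm Q_1)$ has a unique solution $(x^*,d^*)$, and $Z(x^*)\succ0$.

This holds in particular when (SDP) has a unique solution, however many solutions (D) may have. Indeed, in that case $E=\{0\}$ and $q$ is a strictly convex quadratic function on the feasible set of $(\mathrm Q_1)$.

**Theorem 5.1.** *Assume* (SC) *and* (H). *There are functions $\hat x$ and $\hat\Lambda$, real analytic near $0$, such that*

$$x(r)=\hat x(r)+O(e^{-\mu/r}),\qquad \Lambda(r)=\hat\Lambda(r)+O(e^{-\mu/r}).$$

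**Proof.** Write $E^\perp=E_1\oplus E_2$ with $E_2=E^\perp\cap\operatorname{Ker}H$. Set $d=d^*+u+v$ with $u\in E_1$ and $v\in E_2$, and use the variables $z=(u,v,\xi)$ near $z^*=(0,0,x^*)$. By Lemma 3.1,

$$\Gamma(r,z):=c'd+\operatorname{tr}N=\beta+\psi(H^*+H(u))+r\Gamma_1(r,z),$$

where $\Gamma_1$ is analytic and $\Gamma_1(0,0,v,\xi)=q(\xi,d^*+v)$.

The term $\psi(H^*+H(u))$ has a positive definite Hessian in $u$. We claim that $q$ has a positive definite Hessian in $(v,\xi)$ at $z^*$. Along a line on which $W$ and $Z$ have derivatives $\dot W$ and $\dot Z$, its second derivative is

$$2\operatorname{tr}(LY'Z^{-1}Y),\qquad Y:=\dot W-\dot ZZ^{-1}W.$$

If $Y=0$, then $Z^{-1}W$ is constant on the line near $z^*$, so $q$ is affine there. As $z^*$ is an interior minimizer, $q$ is then locally constant on the line. This contradicts (H) and proves the claim.

Consider the system $\nabla_u\Gamma=0$, $\nabla_{(v,\xi)}\Gamma_1=0$. It holds at $(0,z^*)$, where its Jacobian in $z$ is block triangular with the two Hessians above on the diagonal. Hence it has an analytic solution $\hat z(r)$, which is a critical point of $\Gamma(r,\cdot)$.

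The mixed second derivatives of $\Gamma$ in $u$ and $(v,\xi)$ are $O(r)$. Thus, for some $\epsilon>0$ and all small $r>0$, we have $\nabla_z^2\Gamma\succeq2\epsilon rI$ on a fixed ball around $z^*$. By Theorem 3.3, the point $z(r)$ representing $x(r)$ eventually lies in this ball. Its optimality and Lemma 3.1 give

$$\epsilon r\|z(r)-\hat z(r)\|^2\leqslant\Gamma(r,z(r))-\Gamma(r,\hat z(r))\leqslant me^{-\mu/r}.$$

So $z(r)-\hat z(r)$ is exponentially small. We conclude by substituting $\hat z(r)$ into $x=\xi+rd$ and into $N$. □

## 6. Trajectories with a prescribed behavior

We now drop (H) and show how much freedom the primal trajectory has.

**Definition 2.** An *exp-log program* is a finite sequence of functions of $\tau$, defined for large $\tau$ and starting with $1$ and $\tau$. Each further term is a rational linear combination of earlier terms, the exponential of an earlier term, or the logarithm of an earlier term that is positive for large $\tau$. The last term is its *output*. The program is *slow* if the argument of each exponential and the value of each logarithm are $o(\tau)$ as $\tau\to\infty$.

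Slowness restricts only the time scale. By (F2), every exp-log program becomes slow when $\tau$ is replaced by $\ln_j\tau$ for a sufficiently large $j$.

It is convenient to set $t=1/r$ and $y=x/r$. When $c=0$, the point $y(t)=tx(1/t)$ minimizes $\operatorname{tr}\exp(Ay-tB)$. We may take for $Ay-tB$ any block diagonal symmetric matrix whose entries are rational linear forms in $(y,t)$. Constant terms are not available. Adding $vI$ to a block multiplies its contribution by $e^v$.

Besides scalar blocks we use only

$$\Phi(z,b):=\operatorname{tr}\exp\begin{pmatrix}0&z\\ z&-b\end{pmatrix}.$$

The next lemma says that $\Phi$ behaves like $1+z^2/b$ when $b$ is large.

**Lemma 6.1.** *For large $t$, if $b\geqslant t^{1/4}$ and $z^2/b\leqslant t^{-1/4}$, then $\Phi\leqslant2$ and*

$$\partial_z\Phi=\frac{2z}{b}\,(1+O(t^{-1/4})),\qquad \partial_b\Phi=-\frac{z^2}{b^2}\,(1+O(t^{-1/4}))+O(e^{-t^{1/4}}).$$

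**Proof.** With $R=\sqrt{b^2+4z^2}$, the eigenvalues of the block are $\nu_\pm=(-b\pm R)/2$. Differentiation gives

$$\partial_z\Phi=\frac{2z}{R}(e^{\nu_+}-e^{\nu_-}),\qquad \partial_b\Phi=\frac{\nu_-e^{\nu_-}-\nu_+e^{\nu_+}}{R}.$$

Now use $R=b(1+O(t^{-1/2}))$, $\nu_+=2z^2/(R+b)\leqslant t^{-1/4}$ and $-R\leqslant\nu_-\leqslant-b$. □

A *gate* consists of a function $G$ of one new variable $z$ and some inputs, together with an interval for $z$. We need five types. In the table $\varepsilon:=t^{-1/5}$, and an expression containing $\pm\varepsilon$ denotes the closed interval between its two values.

| Type | Range of the inputs | Function $G$ | Interval for $z$ |
|---|---|---|---|
| 0 | no input | $\Phi(z,2t)+e^{-z}$ | $[\frac12\ln t,\ \ln t]$ |
| 1 | $t^{-1/50}\leqslant a\leqslant t^{1/50}$ | $\Phi(z,2t)+\Phi(a,z)$ | $(ta^2)^{1/3}(1\pm\varepsilon)$ |
| 2 | $t^{0.3}\leqslant p\leqslant t^{0.36}$ | $\Phi(p+z,2t)+e^{-z}$ | $\ln(t/p)\pm\varepsilon$ |
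| 3 | $t^{0.3}\leqslant p\leqslant t^{0.36}$, $\ t^{-1/2}\leqslant e^v\leqslant t^{-1/4}$ | $\Phi(z,2t)+e^v\Phi(p-z,2t)$ | $pe^v(1\pm\varepsilon)$ |
| 4 | $a,\tilde a\in[1/5,1]$ | $\Phi(a,z)+\Phi(\tilde a,t-z)$ | $\frac{ta}{a+\tilde a}(1\pm\varepsilon)$ |

**Lemma 6.2.** *For large $t$, uniformly over inputs in the stated ranges, we have $G\leqslant4$ on the interval. Moreover, $\partial_zG\leqslant-t^{-3}$ at its left endpoint and $\partial_zG\geqslant t^{-3}$ at its right endpoint.*

**Proof.** Lemma 6.1 applies to every occurrence of $\Phi$. Indeed, when the second argument is $2t$, the first is $O(t^{0.36})$. In type 1 we have $z\geqslant t^{0.31}$ and $a^2/z\leqslant t^{-0.27}$. In type 4 both $z$ and $t-z$ exceed $t/7$. The bound $G\leqslant4$ follows.

For type 0, $\partial_zG=(z/t)(1+o(1))-e^{-z}$, and the assertion is immediate. For the other types, let $\sigma=\pm\varepsilon$ indicate the endpoint, and let $\omega$ denote a term of order $O(t^{-1/4})$. By Lemma 6.1, the values of $\partial_zG$ are

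$$\begin{aligned}
&\text{type 1:}&& t^{-1}(ta^2)^{1/3}\,[(1+\sigma)-(1+\sigma)^{-2}+\omega],\\
&\text{type 2:}&& t^{-1}p\,[1-e^{-\sigma}+\omega],\\
&\text{type 3:}&& t^{-1}pe^v\,[\sigma+\omega],\\
&\text{type 4:}&& t^{-2}(a+\tilde a)^2\,[(1-\sigma a/\tilde a)^{-2}-(1+\sigma)^{-2}+\omega].
\end{aligned}$$

Since $\omega=o(\varepsilon)$, each bracket has the sign of $\sigma$ and modulus at least $\varepsilon/2$. Each factor in front is at least $t^{-2}/7$. □

A *circuit* is a sequence of gates with variables $y_1,\ldots,y_n$. The first gate has type 0, and the inputs of the $j$th are rational linear forms in $y_1,\ldots,y_{j-1}$. A *run* is obtained by choosing successively each $y_j$ anywhere in its interval. The circuit is *admissible* if, for all large $t$, the inputs lie in their ranges however these choices are made.

When gates are combined in one minimization problem, later gates exert forces on earlier variables. We make these forces negligible by using $y_1$, which has order $\ln t$, to give the gates decreasing weights:

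$$F(y,t):=\sum_{j=1}^n e^{-8(j-1)y_1}\,G_j. \tag{8}$$

**Proposition 6.3.** *For every admissible circuit there is a program* (SDP) *with $c=0$, rational data and blocks of order at most two, such that $tx(1/t)$ is a run for all large $t$. Its feasible set is compact and $B\succ0$, so* (SC) *holds.*

**Proof.** By construction $F=\operatorname{tr}\exp(Ay-tB_0)$, with blocks of order at most two and a diagonal matrix $B_0\succeq0$. In particular $F$ is convex in $y$. The map $A$ is injective: if $h_j$ is the first nonzero coordinate of $h$, then $\pm h_j$ is an entry of a block of the $j$th gate in $Ah$.

Fix a large $t$. For any block $M_0$ we have

$$|\partial_i\operatorname{tr}e^{M_0}|\leqslant\|\partial_iM_0\|\operatorname{tr}e^{M_0}.$$

On every run, $G_j\leqslant4$ and $e^{-8y_1}\leqslant t^{-4}$. The gates before the $i$th do not involve $y_i$. Consequently, uniformly over all runs,

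$$\partial F/\partial y_i=e^{-8(i-1)y_1}\,[\partial_zG_i+O(t^{-4})].$$

By Lemma 6.2, this derivative is negative when $y_i$ is at the left endpoint of its interval and positive when it is at the right endpoint.

Parametrize the runs continuously by the cube $[-1,1]^n$, the $i$th parameter giving the relative position of $y_i$ in its interval. The Poincaré–Miranda theorem [13] states that a continuous map from the cube to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces perpendicular to the $i$th axis. Hence $\nabla_yF$ vanishes at some run $y$. By strict convexity, this run is the unique minimizer of $F(\cdot,t)$.

At this point $P:=\exp(Ay-tB_0)\succ0$ satisfies $A^*P=0$. Therefore $Ah\preceq0$ implies $Ah=0$, and so $h=0$.

Finally, take $B:=B_0+I$. This multiplies $F$ by $e^{-t}$ and does not change its minimizer. The set $\{x:Ax\preceq B\}$ has no recession direction, and (SC) holds with $\bar x=0$ and $\bar\Lambda=0$. □

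**Theorem 6.4.** *Let $\phi$ be the output of a slow exp-log program, with $1/4\leqslant\phi(\tau)\leqslant3/4$ for large $\tau$. One can construct from the program, in polynomial time, an instance of* (SDP) *with the properties listed in Proposition 6.3 whose trajectory satisfies*

$$x_n(r)=\phi(\ln(1/r))+O(r^{1/200})\qquad(r\downarrow0).$$

**Proof.** We construct an admissible circuit. A rational linear form in the variables already introduced will be called a *register*. All the estimates below are uniform over the runs.

*Two operations.* Let $a$ and $u$ be registers with

$$t^{-1/50}\leqslant a\leqslant t^{1/50},\qquad |u|\leqslant\tfrac1{50}\ln t. \tag{9}$$

A gate of type 1 with input $a$ produces $p=(ta^2)^{1/3}(1+O(\varepsilon))$, which lies in $[t^{0.31},t^{0.35}]$. A gate of type 2 with input $p$ then produces $w=\frac23\ln(t/a)+O(\varepsilon)$. For $v:=u-w/2$ we have

$$e^v=e^u(a/t)^{1/3}(1+O(\varepsilon))\in[t^{-0.37},t^{-0.3}].$$

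Thus a gate of type 3 may be applied to $p$ and $v$. The register $\frac32w$ and the variable of this last gate are, respectively,

$$\mathcal L(a)=\ln(t/a)+O(\varepsilon),\qquad \mathcal E(a,u)=ae^u(1+O(\varepsilon)). \tag{10}$$

*The constant $1$.* Since constant entries are not allowed, this number has to be computed. The variable $\ell:=y_1$ satisfies (9). Set

$$u_0:=\mathcal L(\ell)/100,\qquad \delta:=\mathcal L(\ell)-\mathcal L(\ell+\mathcal E(\ell,-u_0)),\qquad \mathbf e:=\mathcal E(\delta,u_0).$$

Let $\eta$ denote any quantity bounded in modulus by $t^{-1/100+o(1)}$. Since $e^{-u_0}=t^{-1/100+o(1)}$, formula (10) gives

$$\delta=\ln(1+e^{-u_0})+O(\varepsilon)=e^{-u_0}(1+\eta).$$

Hence (9) holds in each of these operations, and $\mathbf e=1+\eta$.

*The program.* We claim that each term $\phi_j$ of the program is represented by a register equal to $\phi_j(\ln t)+\eta$. The terms $1$ and $\tau$ are represented by $\mathbf e$ and $\mathcal L(\mathbf e)$. Rational linear combinations require no gate.

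If $u$ represents the argument of an exponential, slowness gives $u=o(\ln t)$. Then (9) holds, and $\mathcal E(\mathbf e,u)$ represents the exponential, because errors are multiplied only by $e^u=t^{o(1)}$.

If $a$ represents the argument of a logarithm, slowness shows that $a$ and $1/a$ are $t^{o(1)}$. Then (9) holds, and $\mathcal L(\mathbf e)-\mathcal L(a)$ represents the logarithm. The claim follows by induction.

*The output.* Let $a$ represent $\phi$. The last gate is of type 4, with inputs $a$ and $\tilde a=\mathbf e-a$, both in $[1/5,1]$ for large $t$. On every run,

$$y_n/t=(a/\mathbf e)(1+O(\varepsilon))=\phi(\ln t)+\eta.$$

The circuit is admissible, and Proposition 6.3 gives the stated estimate. Each step of the program uses at most five gates, and the coefficients of all registers have polynomial length. □

**Remark.** The choice $c=0$ is only a convenience. Adding a variable $x_0$ with cost $x_0$ and constraint $x_0\geqslant0$ makes $S_0$ a proper face. It preserves (SC) and does not change the other coordinates of the trajectory.

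## 7. Slow convergence and computability of the limit

We first determine how slowly the primal trajectory can converge.

**Proposition 7.1.** (a) *For every $k\geqslant1$ there is a strictly complementary program with rational data and blocks of order at most two for which*

$$x_n(r)=\frac12+\frac{1}{\ln_k(1/r)}+O(r^{1/200}).$$

(b) *For every program* (SDP) *with a nonempty bounded optimal set there is a $k$ such that $\|x(r)-x^*\|\leqslant1/\ln_k(1/r)$ for small $r$.*

**Proof.** For (a), apply Theorem 6.4 to $\phi(\tau)=\frac12+\exp(-\ln_k\tau)$. For (b), the function

$$T(s):=\inf\{t\geqslant1: \|x(r)-x^*\|\leqslant1/s\ \text{ for all } r\leqslant1/t\}$$

is finite and definable. By (F2) there is a $k$ with $T(s)<\exp_k(s)$ for large $s$. Take $s=\ln_k(1/r)$. □

An *exp-log constant* is the output of an exp-log program that does not use $\tau$. Such a program is automatically slow.

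These programs can also multiply and divide. For positive numbers this is done through $\exp$ and $\ln$. For arbitrary $a$ and $b$, put $K=e^a+e^{-a}+e^b+e^{-b}$ and use

$$ab=(a+K)(b+K)-(a+K)K-(b+K)K+K^2,$$

together with $1/a=a/a^2$ when $a\neq0$. The *constant problem* asks whether a given well-defined exp-log constant is zero [14].

**Theorem 7.2.** (a) *Every exp-log constant in $[1/4,3/4]$ is a coordinate of $x^*$ for some strictly complementary program with rational data. In particular, $x^*$ may be transcendental.*

(b) *From a program for an exp-log constant $\zeta$, one can construct in polynomial time an instance of* (SDP) *with the properties listed in Proposition 6.3 such that $x_n^*=2/3$ if $\zeta=0$ and $x_n^*=1/3$ otherwise. Hence an algorithm approximating $x^*$ within $1/7$ on these instances would decide the constant problem.*

(c) *If Schanuel's conjecture holds, there is an algorithm that approximates $x^*$ to any prescribed accuracy for every* (SDP) *with rational data and a nonempty bounded optimal set.*

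**Proof.** Part (a) is Theorem 6.4 for a constant $\phi$. The constant $\ln2$ gives a transcendental example.

For (b), let $\kappa:=e^\zeta+e^{-\zeta}-2$, which is nonnegative and vanishes only when $\zeta=0$. The function

$$\phi(\tau):=\tfrac13+\tfrac13\exp\bigl[-\ln\tau-\ln(\kappa+e^{-\ln\tau})\bigr]=\frac13+\frac1{3(1+\kappa\tau)}$$

is the output of a slow program, whatever the value of $\zeta$. It takes values in $[1/3,2/3]$. Its limit is $2/3$ if $\kappa=0$ and $1/3$ otherwise, so Theorem 6.4 gives the required instance.

For (c), the assertion that a coordinate of $x^*$ exceeds a given rational number is a sentence of the real exponential field that can be written down from the data. We conclude by (F3) and bisection. □

**Remark.** Approximating $x^*$ thus lies between the constant problem and the decision problem for the real exponential field. We do not know whether it is equivalent to either of them. We have also not identified $x^*$ when $(\mathrm Q_1)$ has several solutions or when (SC) fails. Theorem 7.2 shows that any effective rule covering the first of these cases must contain a zero test for exp-log constants.
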